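# Small-Set Expanders with Polynomially Many Small Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral Clustering rests on the expectation that a graph with many small Laplacian eigenvalues has many clusters. Arora, Barak and Steurer proved that $N^{O(\varepsilon)}$ eigenvalues below $\varepsilon$ force a small cluster in a regular graph on $N$ vertices. The best known graphs without small clusters had only $\exp((\log N)^{c})$ such eigenvalues, with $c<1$. We show that the true threshold is polynomial. For every $\varepsilon>0$ there are $\gamma>0$ and arbitrarily large graphs with $N^{\gamma}$ eigenvalues at most $\varepsilon$, in which every set of $o(N)$ vertices has conductance at least $1-\varepsilon-o(1)$. The graphs are random quotients of the hypercube. Their analysis relies on a new hypercontractive inequality for linear codes that are list decodable from erasures and errors.

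## 1 Introduction

Spectral Clustering embeds a graph using the bottom $k$ eigenvectors of its Laplacian and then groups the embedded points. Its analyses go through structure theorems, which place these eigenvectors close to the span of the indicator vectors of $k$ clusters [1, 2]. Tyler and Zanetti [3] sharpened these theorems by exploiting the way small eigenvalues fall into groups. All these bounds require a good partition to exist, and its quality enters through its conductance or its Rayleigh quotients.

This leaves a basic question: how many small eigenvalues does it take to guarantee that clusters exist? We ask for very little, namely one set of $o(N)$ vertices that keeps a constant fraction of its edges. Any good partition into a growing number of clusters contains such a set. Graphs that have none are called *small-set expanders*.

Arora, Barak and Steurer [4] showed that a small-set expander has at most $N^{O(\varepsilon)}$ eigenvalues below $\varepsilon$. This estimate underlies their subexponential algorithms for Small-Set Expansion and Unique Games, and they asked how large the number of such eigenvalues can really be. A bound of $N^{o(1)}$ would give an algorithm for Small-Set Expansion running in time $\exp(N^{o(1)})$.

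Our main result is that no such bound holds: small-set expanders can have polynomially many eigenvalues below any fixed $\varepsilon$. In the graphs we construct, the bottom eigenvectors are also, on average, almost orthogonal to the indicator vectors of every partition into the corresponding number of parts.

The main tool is a general inequality. Suppose a binary linear code can be list decoded from $Ld$ erasures and $\eta d$ errors, where $L$ is large in terms of $\eta$. Then, for every function whose Fourier transform is supported on codewords of weight at most $d$, the $4$-norm is at most a constant times the $2$-norm. The constant does not depend on $d$, which in our application is linear in the length of the code.

### 1.1 Related work

The higher-order Cheeger inequality of Lee, Oveis Gharan and Trevisan [5], in the sharp form proved by Li [6], gives $k$ disjoint sets of conductance $O(\sqrt{\lambda_k\log k})$. It is uninformative when $\lambda_k$ is a small constant and $k$ grows. In that regime the relevant result is the one of [4]: if a regular graph has $\lambda_k\le\varepsilon$ for some $k\ge N^{c}$, then some set of size $N^{1-\Omega(c)}$ has conductance $O(\sqrt{\varepsilon/c})$.

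In the other direction, the noisy hypercube is a small-set expander with $\mathrm{polylog}(N)$ small eigenvalues. The closest work to ours is the short code of Barak, Gopalan, Håstad, Meka, Raghavendra and Steurer [7]. It achieves $\exp((\log N)^{c(\varepsilon)})$ with $c(\varepsilon)<1$, which is the best previous bound we are aware of. It uses the local testability of Reed–Muller codes, and Gopalan, Vadhan and Zhou [8] developed this link between testing and Cayley graphs further. We also use Cayley graphs built from codes, but we need no testability. Quotients of the hypercube by codes were studied earlier by Khot and Naor [9] in connection with metric embeddings.

Our inequality is related to those of Bourgain [10] and Talagrand [11] for independently sampled sets of characters. We cannot sample independently, because the surviving characters must form a group.

Several ingredients of our proofs are borrowed:

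- the passage from hypercontractivity [12] to expansion [13];
- the linear independence argument for list decoding random codes [14];
- the reduction of correlations by conditioning [15];
- pointwise entropy estimates [16];
- the idea of confining a set using a small fingerprint, as in container and sunflower arguments [17, 18].

We prove each of them in the form we need.

### 1.2 Organisation

Section 2 fixes notation. Section 3 states the main theorem and its consequences for clustering. Section 4 presents the hypercontractive inequality and the codes to which we apply it. Complete proofs are in the Appendix.

## 2 Background

Let $\mathcal G=(V,E,w)$ be a regular undirected graph on $N$ vertices, where loops and parallel edges are allowed. The conductance of a nonempty set $S$ is
$$\Phi(S)=\frac{w(S,V\setminus S)}{\operatorname{vol}(S)}.$$
The $k$-way expansion constant $\rho(k)$ is the minimum of $\max_i\Phi(S_i)$ over partitions $S_1,\dots,S_k$ of $V$.

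Norms and inner products of functions are taken with respect to the uniform probability measure. The normalised Laplacian $\mathcal L$ has eigenvalues $0=\lambda_1\le\dots\le\lambda_N$ and orthonormal eigenvectors $f_1,\dots,f_N$. The normalised indicator vector $g_S=1_S/\|1_S\|_2$ satisfies $\Phi(S)=\langle g_S,\mathcal Lg_S\rangle$.

We identify a vector $\alpha\in\mathbb F_2^n$ with its support, so $|\alpha|$ is its Hamming weight and $+$ is symmetric difference. Let $\mathcal C\subseteq\mathbb F_2^n$ be a linear code. The group $\mathbb F_2^n/\mathcal C^\perp$ has $|\mathcal C|$ elements. Its characters $\chi_\alpha(x)=(-1)^{\alpha\cdot x}$, for $\alpha\in\mathcal C$, form an orthonormal basis of the real functions on it. We write
$$\mathcal U_d=\operatorname{span}\{\chi_\alpha:\alpha\in\mathcal C,\ |\alpha|\le d\}.$$

For an integer $s\ge1$, let $\mathcal G(\mathcal C,s)$ be the Cayley graph of this group in which $x$ is joined to $x+b_1e_{i_1}+\dots+b_se_{i_s}$ for each $b\in\mathbb F_2^s$ and $i\in[n]^s$. Its degree is $(2n)^s$, and
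$$\mathcal L\chi_\alpha=\bigl(1-(1-|\alpha|/n)^s\bigr)\chi_\alpha\qquad(\alpha\in\mathcal C).\tag{1}$$

We write $\log$ for the logarithm in base two and $H$ for the binary entropy function.

## 3 Many small eigenvalues without small clusters

**Theorem 1.** For every $\varepsilon\in(0,1/2)$ there are $\gamma>0$ and $B<\infty$ with the following property. For infinitely many $N$ there is a regular graph on $N$ vertices, of degree $(\log N)^{O_\varepsilon(1)}$, such that:

1. $\varepsilon/64\le\lambda_2\le\lambda_{\lceil N^\gamma\rceil}\le\varepsilon$;
2. every nonempty $S\subseteq V$ satisfies $\Phi(S)\ge 1-\varepsilon-\sqrt{B|S|/N}$.

Thus polynomially many eigenvalues lie at one small scale, while every small set sends almost all its edges outside. The quantity controlled by structure theorems is then almost as large as possible, whichever partition is chosen.

**Corollary 2.** In the graphs of Theorem 1, let $k\le N^\gamma$. Then $\lambda_k\le\varepsilon$ and $\rho(k)\ge1-\varepsilon-\sqrt{B/k}$. Moreover, for every partition $S_1,\dots,S_k$ and all $\hat g_1,\dots,\hat g_k\in\operatorname{span}\{g_{S_1},\dots,g_{S_k}\}$,
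$$\frac1k\sum_{i=1}^k\|f_i-\hat g_i\|_2^2\ge1-\sqrt{B/k}.$$

Corollary 2 is consistent with the bounds of [1, 2, 3]. It shows that their hypotheses on the partition and the eigengap cannot be replaced by an abundance of small eigenvalues.

### 3.1 Comparison with previous work

The table lists the number of eigenvalues at most $\varepsilon$ in small-set expanders, for fixed $\varepsilon$.

| Result | Number of eigenvalues |
|---|---|
| Noisy hypercube | $\mathrm{polylog}(N)$ |
| Short code [7] | $\exp((\log N)^{c(\varepsilon)})$ |
| Theorem 1 | at least $N^{\gamma(\varepsilon)}$ |
| Upper bound [4] | at most $N^{O(\varepsilon)}$ |

By [4], if $k\ge N^{c}$ for a fixed $c>0$ and $\lambda_k\to0$, then there are sets of size $o(N)$ whose conductance tends to zero. The requirement that $k$ be polynomial cannot be weakened.

**Corollary 3.** Let $k(N)=N^{o(1)}$ and $z(N)=o(N)$ be any functions with positive integer values. There is a sequence of regular graphs, with $N\to\infty$, along which
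$$\lambda_{k(N)}\to0\qquad\text{and}\qquad\min_{0<|S|\le z(N)}\Phi(S)\to1.$$

Theorem 1 also shows that enumerating a net of the bottom eigenspace, as in [4], takes time $\exp(N^{\Omega_\varepsilon(1)})$ on some small-set expanders.

## 4 Hypercontractivity from list decoding

**Definition 1.** A code $\mathcal C\subseteq\mathbb F_2^n$ is *$(a,b,R)$-decodable* if, for every $J\subseteq[n]$ with $|J|\le a$, at most $R$ codewords $\beta$ satisfy $|\beta\setminus J|\le b$.

Here $J$ is a set of erased coordinates and $b$ is a number of errors. Only lists around the zero word matter.

**Theorem 4.** For every $\eta\in(0,1)$ there is $L=L(\eta)$, and for every $R\ge1$ there is $B=B(\eta,R)$, such that the following holds. Let $1\le d\le n$, and let $\mathcal C\subseteq\mathbb F_2^n$ be an $(Ld,\eta d,R)$-decodable linear code. Then
$$\|f\|_4^4\le B\|f\|_2^4\qquad\text{for every }f\in\mathcal U_d.$$

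For comparison, Bonami's inequality [12] gives the constant $9^d$ with no assumption on the code.

*Sketch Proof.* The fourth moment $Z$ of $f$ is a weighted count of relations $X+X'=Y+Y'=\beta$ between light codewords. Sample such a relation. The sets $X$ and $Y'$ share a subset $O$ of $\beta$, and $O$ is exactly the part of $\beta$ that $X'$ and $Y$ fail to cover. We compare the information $\Delta$ shared by $X$ and $Y'$ with the information $\kappa$ needed to recover $\beta$ from $X'$ and $Y$. A direct calculation bounds $\log Z$ in terms of $\kappa-\Delta$.

Now reveal $O$ on a random set of coordinates containing about $t$ elements of each light word, where $t$ is a small multiple of $\Delta$. This reveals at most about $\Delta$ bits, and it confines most of $O$ to a set of size $O(d)$. List decoding then recovers $\beta$, so $\kappa\le\Delta+O(t)$.

The error term remains to be removed. We take boundedly many relations with the same $\beta$, which cut $O$ into small cells. Since the code tolerates errors, the decoder can ignore any one cell. Submodularity then shows that near equality is possible only if every cell carries $O(t)$ bits. This contradicts the choice of $t$ unless $t$ is bounded. ∎

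A code can satisfy the hypothesis of Theorem 4 and still have exponentially many words of weight far below $d$. An erasure costs one parity check, whereas an error costs about $\log(n/d)$ checks. When $d/n$ is a small enough constant, correcting $Ld$ erasures is therefore much cheaper than excluding all words of weight $\theta d$.

**Lemma 5.** For every $\theta\in(0,1)$ and $L\ge1$ there are $\delta\in(0,1/2)$, $\gamma>0$ and $R\ge1$ such that the following holds for all large $n$, with $d=\delta n$. There is a linear code $\mathcal C\subseteq\mathbb F_2^n$ of dimension at least $n/3$ that

1. is $(Ld,\theta d/16,R)$-decodable;
2. has no nonzero word of weight at most $\theta d/16$;
3. has at least $2^{\gamma n}$ words of weight at most $\theta d$.

The graphs of Theorem 1 are $\mathcal G(\mathcal C,s)$ for these codes and a constant $s$.

## 5 Conclusion

The number of small eigenvalues needed to force a small cluster is polynomial in the size of the graph. We have not determined the exponent. Our $1/\gamma$ is triply exponential in a power of $1/\varepsilon$, whereas the upper bound of [4] allows $\gamma$ to be linear in $\varepsilon$. Our codes are random, and an explicit construction would be of interest. We also do not know whether such graphs can have a constant multiplicative eigengap at a polynomially large index.

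# Appendix

## A Omitted proofs and results

### A.1 Section 3

#### A.1.1 Proof of Theorem 1

Let $\theta=\varepsilon/(2\ln(1/\varepsilon))<1$ and $\eta=\theta/16$. Take $L=L(\eta)$ from Theorem 4, then $\delta,\gamma,R$ and $\mathcal C$ from Lemma 5, and finally $B=B(\eta,R)$. Let $s=\lceil\ln(1/\varepsilon)/\delta\rceil$. Since $\delta<1/2<\ln(1/\varepsilon)$,
$$\ln(1/\varepsilon)\le s\delta\le2\ln(1/\varepsilon).$$
The graph $\mathcal G(\mathcal C,s)$ has $N$ vertices, where $2^{n/3}\le N\le2^n$. Its degree is at most $(6\log N)^s$.

By (1), the eigenvalue of $\chi_\alpha$ is

- at most $s\theta\delta\le\varepsilon$ if $|\alpha|\le\theta d$;
- at least $1-e^{-s\theta\delta/16}\ge1-e^{-\varepsilon/32}\ge\varepsilon/64$ if $\alpha\ne0$;
- at least $1-e^{-s\delta}\ge1-\varepsilon$ if $|\alpha|>d$.

There are at least $2^{\gamma n}\ge N^\gamma$ words of the first kind, which proves the first claim.

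Let $P$ be the orthogonal projection onto $\mathcal U_d$, and let $\mu=|S|/N$. By Hölder's inequality and Theorem 4,
$$\|Pg_S\|_2^2=\langle Pg_S,g_S\rangle\le\|Pg_S\|_4\|g_S\|_{4/3}\le B^{1/4}\|Pg_S\|_2\,\mu^{1/4}.$$
Hence
$$\|Pg_S\|_2^2\le\sqrt{B\mu}.\tag{2}$$
It follows that $\Phi(S)\ge(1-\varepsilon)(1-\|Pg_S\|_2^2)\ge1-\varepsilon-\sqrt{B\mu}$. ∎

#### A.1.2 Proof of Corollaries 2 and 3

Every $k$-way partition has a part of size at most $N/k$, which gives the bound on $\rho(k)$. Since $\lambda_k\le\varepsilon<1-\varepsilon$, the vectors $f_1,\dots,f_k$ lie in $\mathcal U_d$. By (2) and Cauchy–Schwarz,
$$\sum_{i}\|f_i-\hat g_i\|_2^2\ge k-\sum_{i,j}\langle f_i,g_{S_j}\rangle^2\ge k-\sum_j\sqrt{B|S_j|/N}\ge k-\sqrt{Bk}.$$
This proves Corollary 2.

For Corollary 3, apply Theorem 1 with $\varepsilon=1/j$ for $j=3,4,\dots$. Each time, choose $N\ge j$ so large that $k(N)\le N^\gamma$ and $Bz(N)/N\le\varepsilon^2$. ∎

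### A.2 Section 4

#### A.2.1 Proof of Lemma 5

As $\delta\to0$, we have $H(c\delta)\sim c\delta\log(1/\delta)$ for each fixed $c>0$. Therefore
$$\frac{L\delta+H(\theta\delta/16)}{H(\theta\delta/2)}\longrightarrow\frac18.$$
Fix $\delta<1/2$ for which this ratio is at most $1/4$, and put $\zeta=H(\theta\delta/2)/2\le1/2$. Let $\mathcal C$ be the kernel of a uniformly random binary matrix with $\lceil\zeta n\rceil$ rows and $n$ columns. Its dimension is at least $n/3$ for large $n$.

For $|J|\le Ld$, the set $\{\beta\in\mathbb F_2^n:|\beta\setminus J|\le\theta d/16\}$ has at most
$$2^{(L\delta+H(\theta\delta/16))n}\le2^{\zeta n/2}$$
elements. Any $r$ linearly independent vectors all lie in $\mathcal C$ with probability at most $2^{-r\zeta n}$. So this set contains $r$ independent codewords with probability at most $2^{-r\zeta n/2}$.

Take $r=\lceil4/\zeta\rceil$ and sum over the at most $2^n$ sets $J$. The first property then holds with $R=2^r$, except with probability $2^{-n}$. The same estimate with $J=\emptyset$ and $r=1$ shows that the second property fails with probability at most $2^{-\zeta n/2}$.

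There are $2^{2\zeta n-o(n)}$ vectors of weight at most $\theta d/2$, and $\mathcal C$ has at most $2^{\zeta n+1}$ cosets. Some coset therefore contains at least $2^{\zeta n-o(n)}$ of these vectors. Adding a fixed one of them to each gives as many codewords of weight at most $\theta d$. The third property follows with $\gamma=\zeta/2$. ∎

#### A.2.2 Three auxiliary lemmas

For random variables with finitely many values, define the *pointwise entropies*
$$h(X)=-\log p(X),\qquad h(X\mid Y)=-\log p(X\mid Y),$$
where $p$ is the relevant probability mass function. These are nonnegative random variables. The chain rule $h(X,Y)=h(Y)+h(X\mid Y)$ holds exactly, and $h(X)\le h(Y)$ whenever $X$ is a function of $Y$. The other entropy inequalities we need hold with high probability.

**Lemma 6.** Let $t>0$. Each of the following statements fails with probability at most $2^{-t}$.

1. For a fixed probability distribution $q$, we have $h(X)\le-\log q(X)+t$.
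2. $h(X\mid Y,W)\le h(X\mid Y)+t$.
3. For a list $\Lambda(Y)$ determined by $Y$: if $X\in\Lambda(Y)$, then $h(X\mid Y)\le\log|\Lambda(Y)|+t$.

*Proof.* Suppose $q\ge0$ and $\sum_xq(x\mid y)\le1$ for every $y$. Then $\mathbb E[q(X\mid Y)/p(X\mid Y)]\le1$. By Markov's inequality, $h(X\mid Y)\le-\log q(X\mid Y)+t$ except with probability $2^{-t}$. The three statements follow by taking $q$ to be the given distribution, the conditional law of $X$ given $Y$ alone, and the uniform distribution on the list. ∎

The next lemma is the conditioning argument of [15]. We write $X_i$ for the indicator of $i\in X$.

**Lemma 7.** Let $X$ be a random subset of $[n]$, let $\beta\subseteq[n]$ be fixed, and let $\tau>0$. There is $Q\subseteq\beta$ with $|Q|\le\tau^{-2}$ such that
$$\sum_{i,j\in\beta}\mathbb E\,\bigl|\operatorname{Cov}(X_i,X_j\mid X\cap Q)\bigr|\le\tau|\beta|^2.$$

*Proof.* Consider the potential $\sum_{i\in\beta}\mathbb E\operatorname{Var}(X_i\mid X\cap Q)$, which lies in $[0,|\beta|/4]$. Conditioning on a nonconstant bit $X_j$ reduces the expected variance of $X_i$ by
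$$\operatorname{Cov}(X_i,X_j)^2/\operatorname{Var}(X_j)\ge4\operatorname{Cov}(X_i,X_j)^2.$$
If $Q$ violates the claimed inequality, then by Cauchy–Schwarz the expected squared conditional covariances sum to more than $\tau^2|\beta|^2$. Adding a suitable $j\in\beta$ to $Q$ then lowers the potential by more than $4\tau^2|\beta|$. Starting from $Q=\emptyset$, this can happen at most $1/(16\tau^2)$ times. ∎

For a sequence $\omega=(\omega_1,\dots,\omega_M)\in[n]^M$, the *trace* of a set $T\subseteq[n]$ is $T^\omega=\{u\in[M]:\omega_u\in T\}$. A trace that carries little information confines most of $T$.

**Lemma 8.** Let $T$ be a random subset of $[n]$ with $|T|\le d\le n$. Let $\eta\in(0,1)$, $D,t>0$ and $M\ge tn/d$. Let $\omega$ be uniform in $[n]^M$ and independent of $T$. There is a list of at most $|T^\omega|+1$ sets, each of size at most $2^Dd$, that is determined by $(\omega,T^\omega)$ and has the following property. Except with probability $2^{-\eta t/8}$, if
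$$h(T^\omega\mid\omega)\le D\eta t/8,$$
then some set $J$ in the list satisfies $|T\setminus J|\le\eta d/2$.

*Proof.* For $K\subseteq[n]$, put $p(K)=\mathbb P(K\subseteq T)$. When $p(K)>0$, define
$$J(K)=\{i\in[n]:p(K\cup\{i\})\ge2^{-D}p(K)\}.$$
Since $\sum_ip(K\cup\{i\})\le d\,p(K)$, we have $|J(K)|\le2^Dd$.

Let $K_u=T\cap\{\omega_1,\dots,\omega_u\}$ for $0\le u\le M$. The list consists of the sets $J(K_u)$. It is determined by $(\omega,T^\omega)$ and has at most $|T^\omega|+1$ distinct members.

Let $\xi$ be the number of $u\in[M]$ with $\omega_u\in T\setminus J(K_{u-1})$. The sequence $p(K_u)$ is nonincreasing, and it drops by a factor of at least $2^D$ at each such $u$. Every set with trace $T^\omega$ contains $K_M$, so
$$h(T^\omega\mid\omega)\ge-\log p(K_M)\ge D\xi.$$

Let $\mathcal F$ be the event that $|T\setminus J(K_u)|>\eta d/2$ for all $u$. Condition on $T$ and $\omega_1,\dots,\omega_{u-1}$. If $|T\setminus J(K_{u-1})|>\eta d/2$, then step $u$ contributes to $\xi$ with probability at least $\eta d/(2n)$. Taking conditional expectations successively gives
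$$\mathbb E\bigl[2^{-\xi}1_{\mathcal F}\bigr]\le\Bigl(1-\frac{\eta d}{4n}\Bigr)^M\le2^{-\eta t/4}.$$
Hence $\mathbb P(\mathcal F\text{ and }\xi\le\eta t/8)\le2^{-\eta t/8}$, which proves the lemma. ∎

#### A.2.3 Proof of Theorem 4

Let $C$ be a constant depending only on $\eta$, to be fixed at the end. Set
$$m=\lceil1000/\eta^2\rceil,\qquad D=16C/\eta,\qquad L=2^D+2.$$
Throughout the proof, constants in $O(\cdot)$ depend only on $\eta$. In particular, **they do not depend on the choice of $C$.**

**Step 1: a random family of relations.** Assume $\|f\|_2=1$. Put $a(\alpha)=|\langle f,\chi_\alpha\rangle|$ for $\alpha\in\mathcal C$. Then $a^2$ is a probability distribution on codewords of weight at most $d$. Define
$$b(\beta)=\sum_{\alpha\in\mathcal C}a(\alpha)a(\alpha+\beta),\qquad Z=\sum_{\beta\in\mathcal C}b(\beta)^2.$$
Parseval's identity for $f^2$ gives $\|f\|_4^4\le Z$, so it suffices to bound $Z$. Note that $Z\ge b(0)^2=1$.

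When $b(\beta)>0$, we have $|\beta|\le2d$, and
$$\nu_\beta(\alpha)=a(\alpha)a(\alpha+\beta)/b(\beta)$$
is a probability distribution. Apply Lemma 7 to it with $\tau=m^{-2}$. This gives $Q_\beta\subseteq\beta$ with $|Q_\beta|\le m^4$. Now perform the following experiment.

- Draw $\beta$ with probability $b(\beta)^2/Z$.
- Draw $\pi$ from the law of $X\cap Q_\beta$, where $X\sim\nu_\beta$.
- Draw sets $X^1,\dots,X^{2m}$ independently from $\nu_\beta$ conditioned on $X\cap Q_\beta=\pi$.

Put $Y^l=X^l+\beta$. All the sets $X^l,Y^l$ have size at most $d$, and each element of $\beta$ lies in exactly one of $X^l$ and $Y^l$.

Divide the indices $1,\dots,2m$ into $m$ pairs, and write $\bar l$ for the partner of $l$. Define $O_l=(\beta\cap X^l)\setminus X^{\bar l}$. Then
$$O_l\subseteq X^l\cap Y^{\bar l},\qquad\beta\setminus O_l\subseteq Y^l\cup X^{\bar l}.\tag{3}$$
The two quantities we compare are
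$$\Delta_l=h(X^l)+h(Y^{\bar l})-h(X^l,Y^{\bar l}),\qquad\kappa_l=h(\beta\mid Y^l,X^{\bar l}).$$

**Step 2: the cells are small.** Let $\Sigma=\{0,1\}^{2m}$. For $\sigma\in\Sigma$, define the cell
$$S_\sigma=\{i\in\beta:\text{for every }l,\ i\in O_l\iff\sigma_l=1\}.$$
The cells, some of which may be empty, partition $\beta$. We claim that, with probability at least $1/2$,
$$|S_\sigma|\le\eta d/2\qquad\text{for every }\sigma\ne0.\tag{4}$$

Condition on $(\beta,\pi)$ and fix $i,j\in\beta$, possibly equal. Let
$$p_i=\mathbb P(i\in X^1),\qquad v_i=p_i(1-p_i),\qquad v=\max(v_i,v_j)\le\tfrac14,\qquad c=|\operatorname{Cov}(X^1_i,X^1_j)|.$$
Then $\mathbb P(i\in O_l)=v_i$, and
$$\mathbb P(i,j\in O_l)\le(p_ip_j+c)\bigl((1-p_i)(1-p_j)+c\bigr)\le v^2+2c.$$
We bound the probability that $i$ and $j$ lie in a common cell with $\sigma\ne0$. This event requires that some $O_l$ contain both, and that no other set $O_{l'}$ contain exactly one.

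If $c>v/8$, then $v^2\le2c$, and a union bound over $l$ gives probability at most $8mc$.

If $c\le v/8$, then each $O_{l'}$ contains exactly one of $i,j$ with probability at least $v-v^2-2c\ge v/2$. Sets from different pairs are independent, so the probability is at most
$$2m(v^2+2c)\,e^{-(m-1)v/2}\le18/m+4mc.$$
Here we used $v^2e^{-(m-1)v/2}\le v^2e^{-mv/4}\le9/m^2$.

In both cases the probability is at most $18/m+8mc$. Sum over $i,j$, average over $\pi$ using the choice of $Q_\beta$, and then average over $\beta$. This gives
$$\mathbb E\sum_{\sigma\ne0}|S_\sigma|^2\le\frac{26}{m}(2d)^2.$$
By Markov's inequality, (4) fails with probability at most $416/(m\eta^2)<1/2$.

**Step 3: four inequalities at each scale.** Fix an integer $t\ge\max(1,\log R)$. Let $\omega=\omega^{(t)}$ be uniform in $[n]^M$, where $M=\lceil tn/d\rceil$, and independent of everything else. In this step all pointwise entropies are also conditioned on $\omega$. By independence, this does not change $\Delta_l$ or $\kappa_l$.

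For $A\subseteq\Sigma$, define
$$W_A=(S_\sigma^\omega)_{\sigma\in A},\qquad F(A)=h(W_A).$$
The random set function $F$ is monotone, and $F(\emptyset)=0$. Let $A_l=\{\sigma:\sigma_l=1\}$, so that $O_l$ is the union of the cells indexed by $A_l$.

We claim that the following hold outside an event $\mathcal E_t$ of probability $O(2^{-\eta t/8})$.

- **(a)** For all $A,A'\subseteq\Sigma$, we have $F(A\cup A')+F(A\cap A')\le F(A)+F(A')+t$.
- **(b)** For all $l$, we have $(\Delta_l-\kappa_l)+(\Delta_{\bar l}-\kappa_{\bar l})+2\log Z\le O(t)$.
- **(c)** For all $l$, we have $F(A_l)\le\Delta_l+K_1t$, where $K_1=O(1)$.
- **(d)** Suppose $C\ge K_1$. If $\Delta_l\le Ct$, $\sigma\in A_l$ and $|S_\sigma|\le\eta d/2$, then
$$\kappa_l\le F(\Sigma\setminus\{\sigma\})-F(\Sigma\setminus A_l)+O(t).$$

We apply Lemmas 6 and 8 a total of $O(1)$ times, and put all their exceptional events into $\mathcal E_t$. We also put into $\mathcal E_t$ the event that one of the sets $X^l,Y^l$ has a trace of size greater than $4t$. For a set $T$ of size at most $d$,
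$$\mathbb E\,2^{|T^\omega|}\le(1+d/n)^M\le e^{t+1}\le2^{3t},$$
so this last event has probability at most $4m2^{-t}$.

*Proof of (a).* Lemma 6(2) gives $h(W_{A\setminus A'}\mid W_{A'})\le h(W_{A\setminus A'}\mid W_{A\cap A'})+t$. By the chain rule, this is (a).

*Proof of (b).* The triples $(\beta,X^l,Y^{\bar l})$ and $(\beta,Y^l,X^{\bar l})$ are each in bijection with $(\beta,X^l,X^{\bar l})$. By the chain rule,
$$\Delta_l+\Delta_{\bar l}-\kappa_l-\kappa_{\bar l}=h(X^l)+h(Y^l)+h(X^{\bar l})+h(Y^{\bar l})-2h(\beta,X^l,X^{\bar l}).\tag{5}$$
The triple determines $\pi=X^l\cap Q_\beta$, and its probability is
$$\frac{b(\beta)^2}{Z}\cdot\frac{\nu_\beta(X^l)\,\nu_\beta(X^{\bar l})}{p(\pi\mid\beta)}=\frac{a(X^l)\,a(Y^l)\,a(X^{\bar l})\,a(Y^{\bar l})}{Z\,p(\pi\mid\beta)}.$$
So the right-hand side of (5) equals
$$\sum_{U}\bigl(h(U)+\log a(U)^2\bigr)+2h(\pi\mid\beta)-2\log Z,$$
where $U$ runs over the four random variables $X^l,Y^l,X^{\bar l},Y^{\bar l}$. Each of the four summands is at most $t$, by Lemma 6(1) with $q=a^2$. Since $\pi\subseteq Q_\beta$, Lemma 6(3) gives $h(\pi\mid\beta)\le m^4+t$. This proves (b).

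*Proof of (c).* Write $W=W_{A_l}$. By (3), the components of $W$ are disjoint subsets of the trace of $X^l$. Given $\omega$ and $X^l$, there are therefore at most $(4^m+1)^{4t}$ possibilities for $W$. Lemma 6(3) gives $h(W\mid X^l)=O(t)$. In the same way, $h(W\mid Y^{\bar l})=O(t)$. By Lemma 6(2) and the chain rule,
$$\begin{aligned}
h(X^l,Y^{\bar l})&\le h(W,X^l)+h(Y^{\bar l}\mid W,X^l)\\
&\le h(W,X^l)+h(W,Y^{\bar l})-h(W)+t\\
&\le h(X^l)+h(Y^{\bar l})-F(A_l)+O(t).
\end{aligned}$$
This proves (c).

*Proof of (d).* For each fixed $l$ and $\sigma\in A_l$, apply Lemma 8 to the random set $T=O_l\setminus S_\sigma$. Put
$$U=(Y^l,X^{\bar l}),\qquad W'=W_{\Sigma\setminus A_l},\qquad W''=W_{A_l\setminus\{\sigma\}}.$$
The trace $T^\omega$ is a function of $W''$. Under the hypotheses of (d), inequality (c) gives
$$h(T^\omega)\le F(A_l)\le2Ct=D\eta t/8.$$
So one of the at most $4t+1$ sets $J$ supplied by Lemma 8 satisfies $|T\setminus J|\le\eta d/2$. By (3), for this $J$,
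$$\bigl|\beta\setminus(J\cup Y^l\cup X^{\bar l})\bigr|\le|T\setminus J|+|S_\sigma|\le\eta d.$$
For every $J$ in the list, the set $J\cup Y^l\cup X^{\bar l}$ has size at most $Ld$. Since $\beta\in\mathcal C$, decodability places $\beta$ in a list of at most $(4t+1)R$ codewords determined by $(\omega,U,W'')$. As $\log R\le t$, Lemma 6(3) gives
$$h(\beta\mid U,W',W'')=O(t).$$

By (3) again, the components of $W'$ are disjoint subsets of the trace of $Y^l\cup X^{\bar l}$, which has size at most $8t$. Hence $h(W'\mid U)=O(t)$. Using Lemma 6(2) once more,
$$\kappa_l\le h(W'\mid U)+h(W''\mid U,W')+h(\beta\mid U,W',W'')\le h(W''\mid W')+O(t).$$
Finally, $h(W''\mid W')=F(\Sigma\setminus\{\sigma\})-F(\Sigma\setminus A_l)$, which proves (d).

**Step 4: choosing the scale.** Choose an integer $t_0\ge\max(1,\log R)$, depending only on $\eta$ and $R$, such that $\sum_{t\ge t_0}\mathbb P(\mathcal E_t)<1/2$. With positive probability, (4) holds and no $\mathcal E_t$ with $t\ge t_0$ occurs. Fix such an outcome. The rest of the argument is deterministic.

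The numbers $\Delta_l$ are finite and do not depend on $t$. Let $t\ge t_0$ be the least integer such that $\max_l\Delta_l\le Ct$. At this scale, (d) applies to every $l$ and every $\sigma\in A_l$. Define
$$I(A)=F(A)+F(\Sigma\setminus A)-F(\Sigma),\qquad e(\sigma)=F(\Sigma)-F(\Sigma\setminus\{\sigma\})\ge0.$$
The function $I$ is invariant under complementation, and (a) gives $I(A)\ge-t$. Apply (a) to $A,A'$ and to their complements, and use $I(A\cup A')\ge-t$. This gives
$$I(A\cap A')\le I(A)+I(A')+3t.\tag{6}$$

By (c) and (d), for every $l$ and every $\sigma\in A_l$,
$$\Delta_l-\kappa_l\ge I(A_l)+e(\sigma)-O(t)\ge-O(t).\tag{7}$$
Insert these lower bounds into (b), and recall that $\log Z\ge0$. We obtain
$$\log Z\le O(t),\qquad\Delta_l-\kappa_l\le O(t)\quad\text{for all }l.\tag{8}$$
Returning to (7), we find that $I(A_l)\le O(t)$ for all $l$, and $e(\sigma)\le O(t)$ for all $\sigma\ne0$.

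Each singleton $\{\sigma\}$ is an intersection of $2m$ sets, each of the form $A_l$ or $\Sigma\setminus A_l$. So (6) gives $I(\{\sigma\})\le O(t)$. Consequently,
$$F(\{\sigma\})=I(\{\sigma\})+e(\sigma)\le O(t)\qquad\text{for all }\sigma\ne0.$$
By (8), (d) and repeated use of (a),
$$\Delta_l\le\kappa_l+O(t)\le\sum_{\sigma\in A_l}F(\{\sigma\})+O(t)\le K_2t\qquad\text{for all }l,$$
where $K_2=O(1)$.

Neither $K_1$ nor $K_2$ depends on $C$, so we may fix $C=\max(K_1,2K_2)$. If $t>t_0$, then $t\ge2$, and
$$\max_l\Delta_l\le Ct/2\le C(t-1).$$
This contradicts the minimality of $t$. Hence $t=t_0$, and (8) gives
$$\|f\|_4^4\le Z\le2^{O(t_0)}.$$
The right-hand side depends only on $\eta$ and $R$, and we take it as $B$. ∎
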